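\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\LS}{L_{\mathcal S_i}}
\newcommand{\LD}{L_{\mathcal D_i}}
\newcommand{\Lm}{L^{meta}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Complexity of Meta-Learning with\\ Strongly-Convex Adaptation over Partial Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The meta-learning method ANIL adapts part of a model by $N$ gradient steps of size $\alpha$ on each sampled task. For an $L$-smooth, strongly-convex inner loss with condition number $\kappa$, Ji, Lee, Liang and Poor (2020) proved that $\mathcal O(N\kappa^5\epsilon^{-2})$ derivative evaluations bring the squared meta gradient below $\epsilon$. We show that, under the same assumptions, the optimal complexity is $\Theta(Nh^4\epsilon^{-3/2})$, where $h=\min\{\alpha LN,\kappa\}$. If the task optima are at a bounded distance from the starting point, the complexity has a sharp transition at a threshold $N_\star$ that is logarithmic in $1/\epsilon$. Below $N_\star$ the same formula holds. Above $N_\star$ the complexity drops to $\Theta(\kappa^{9/2}\epsilon^{-3/2}\log(1/\epsilon))$, however large $N$ is. The upper and lower bounds match without logarithmic gaps. The lower bounds hold for small $\epsilon$ and $h$ above a constant, against all randomized algorithms that keep at most a constant times $h^2/\epsilon$ tasks accessible at once. ANIL and our method keep one.
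\end{abstract}

\section{Introduction}

Optimization-based meta-learning trains a model so that a few gradient steps adapt it to a new task. MAML \cite{finn} takes these steps in all parameters. ANIL \cite{raghu} takes them in a subset $w$, typically the last layer, and shares the remaining parameters $\phi$ among tasks. With a regularized last layer, the inner loss is strongly convex in $w$.

Ji, Lee, Liang and Poor \cite[Theorem 1]{anil} gave the first guarantee in this setting. With $N$ inner steps, ANIL finds an $\epsilon$-accurate point from $\mathcal O(\kappa^5\epsilon^{-2})$ tasks and $\mathcal O(N\kappa^5\epsilon^{-2})$ derivative evaluations. This leaves open which of the three factors belong to the problem and which to the algorithm. The factor $N$ is the least understood. The objective is defined by $N$ gradient steps, but an algorithm that optimizes it is not obliged to run them. We determine when that cost can be avoided, together with the optimal powers of $\kappa$ and $\epsilon$.

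\subsection{Summary of Contributions}

Let $\Delta$ bound the initial optimality gap, and let $R\le\infty$ bound the initial distance to the task optima. The setting of \cite{anil} is $R=\infty$. Put $D=R+\Delta/\sqrt\epsilon$, and let $q$ be the contraction factor of one inner step.

\begin{itemize}
\item \textbf{Upper bounds.} For every $N$, $\mathcal O(N\Delta h^4\epsilon^{-3/2})$ oracle calls suffice. If $Dq^N\le N^{-3}$, then $\mathcal O(\Delta\kappa^{9/2}\epsilon^{-3/2}\log(\kappa D))$ calls suffice for the same $N$-step objective (Theorem~\ref{th:up}).
\item \textbf{Lower bounds.} Both rates are optimal in $N$, $\kappa$, $\Delta$ and $\epsilon$ jointly, including the logarithm (Theorem~\ref{th:low}). Every task in the hard instances satisfies the assumptions of \cite{anil} individually.
\item \textbf{A sharp transition.} The optimal complexity increases with $N$ up to $N_\star=\log D/\log(1/q)$. There it falls by a factor of order $\sqrt\kappa/(\alpha L)$, and afterwards it is constant (Corollary~\ref{cor}). At the stepsize of \cite{anil} this factor is $\kappa^{3/2}$.
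\end{itemize}

The first upper bound follows from standard variance reduction once the regularity constants are known. The main contributions are the second upper bound and the two lower bounds.

\subsection{Related Works}

\textbf{Theory for MAML and ANIL.} Convergence of MAML was analyzed in \cite{fallah,multi}. A memory-reduced method with complexity matching that of \cite{anil} appears in \cite{memory}. Variance reduction was combined with first-order meta-learning methods in \cite{vfml,kwok}. Zhang and Razaviyayn \cite{zr} bound the smoothness of an unrolled objective with a single deterministic inner problem, and derive upper bounds on its cost. We are not aware of a published lower bound for the ANIL objective that captures $N$ or $\kappa$.

\medskip\noindent
\textbf{Meta-gradient estimation.} Our recursive estimator is that of SARAH and SPIDER \cite{sarah,spider}, with the constant stepsize of SpiderBoost \cite{boost}. Computing an implicit meta gradient in about $\sqrt\kappa$ steps is due to \cite{imaml}. Estimates like those in Proposition~\ref{pr:reg} appear in \cite{anil,grazzi,bio,zr}. Correcting a cheap estimator by occasional expensive samples is the principle of multilevel Monte Carlo \cite{giles}. It was applied to unrolled meta gradients in \cite{ufom}, with the first-order heuristic as the cheap estimator, and to contextual bilevel problems in \cite{csbo}.

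\medskip\noindent
\textbf{Lower bounds.} We build on chains of hidden random directions \cite{ws,carmon}, on the stochastic chain of \cite{arjevani}, and on the classical use of slightly biased signs \cite{agarwal}. The bound of \cite{arjevani} assumes mean-squared smoothness. It does not directly cover individually smooth and Lipschitz tasks, so we prove the version we need. Nesting Nesterov's chain \cite{nesterov} in a nonconvex chain comes from minimax and bilevel lower bounds \cite{li,cjz}. Recent bilevel lower bounds \cite{cjz,gu,pan} concern one exactly minimized inner problem, observed with or without noise. Here each task has its own noiseless inner problem, the inner loop is finite, and its initialization is a decision variable.

\medskip\noindent
\textbf{Notations.} Norms are Euclidean or operator norms. The constants $L,M,\rho,\tau$ below are fixed, and $\mathcal O$, $\Theta$ and $C$ may depend on them only.

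\section{Problem Formulation and Algorithms}

A task $i\sim p_{\mathcal T}$ has an inner loss $\LS$ and an outer loss $\LD$, both functions of $z=(w,\phi)$. The problem is
\begin{equation}\label{eq:obj}
\min_z\ \Lm(z)=\E_iF_i(z),\qquad F_i(z)=\LD(w^i_N,\phi),
\end{equation}
where $w_0^i=w$ and $w^i_{m+1}=w^i_m-\alpha\nabla_w\LS(w^i_m,\phi)$. We also write
\[
w_i^*(\phi)=\arg\min_w\LS(w,\phi),\qquad F_i^\infty(z)=\LD(w_i^*(\phi),\phi).
\]

\subsection{Variance-Reduced ANIL Algorithm}

Algorithm~\ref{alg} uses a decomposition $\nabla F_i=Y_{i,1}+Y_{i,2}$ and tracks the mean of each component separately. It has two modes.
\begin{itemize}
\item \emph{Unrolled mode:} $Y_{i,1}=\nabla F_i$ and $Y_{i,2}=0$.
\item \emph{Split mode:} $Y_{i,1}=\nabla F_i^\infty$ and $Y_{i,2}=\nabla F_i-\nabla F_i^\infty$.
\end{itemize}
We compute $\nabla F_i$ by back-propagation and approximate $\nabla F_i^\infty$ by accelerated gradient descent. In split mode the expensive component is small, so it needs few tasks. When it is negligible we make it inactive. All parameters are specified in Appendix~\ref{ap:up}.

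\begin{algorithm}[h]
\caption{Variance-reduced ANIL}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} starting point $z^0$, stepsize $\beta$, integers $K,b_1,b_2$
\FOR{$k=0,\dots,K-1$}
\FOR{each active component $j\in\{1,2\}$}
\IF{$b_j$ divides $k$}
\STATE $v_j^k=$ average of $Y_{i,j}(z^k)$ over $b_j^2$ fresh tasks
\ELSE
\STATE $v_j^k=v_j^{k-1}+{}$average of $Y_{i,j}(z^k)-Y_{i,j}(z^{k-1})$ over $b_j$ fresh tasks
\ENDIF
\ENDFOR
\STATE $z^{k+1}=z^k-\beta v^k$, where $v^k$ is the sum of the active $v_j^k$
\ENDFOR
\STATE \textbf{Output:} $\bar z$ drawn uniformly from $z^0,\dots,z^{K-1}$
\end{algorithmic}
\end{algorithm}

\subsection{Technical Assumptions and Definitions}

We use the hypotheses of \cite[Theorem 1]{anil}.

\begin{assumption}\label{as}
For every task $i$:
\begin{itemize}
\item $\nabla\LS$ and $\nabla\LD$ are $L$-Lipschitz, and $\LD$ is $M$-Lipschitz;
\item $\nabla_w^2\LS$ is $\rho$-Lipschitz and $\nabla_\phi\nabla_w\LS$ is $\tau$-Lipschitz;
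\item $\LS(\cdot,\phi)$ is $\mu$-strongly convex for every $\phi$.
\end{itemize}
\end{assumption}

Let $\kappa=L/\mu\ge2$ and $0<\epsilon\le1/4$. We allow any $\alpha\in(0,1/L]$, whereas \cite{anil} takes $\alpha=\mu/L^2$. An \emph{instance} is a task distribution satisfying Assumption~\ref{as}, in any dimension, with a starting point $z^0=(w^0,\phi^0)$ such that
\[
\Lm(z^0)-\inf\Lm\le\Delta,\qquad \|w^0-w_i^*(\phi^0)\|\le R\quad\text{for all }i.
\]
Here $\Delta\ge1$ and $R\in[0,\infty]$. The second condition is void when $R=\infty$. Define
\[
q=1-\alpha\mu,\qquad h=\max\{1,\min\{\alpha LN,\kappa\}\},\qquad D=R+\Delta/\sqrt\epsilon .
\]

\begin{definition}
A random point $\bar z$ is $\epsilon$-accurate if $\E\|\nabla_w\Lm(\bar z)\|^2<\epsilon$ and $\E\|\nabla_\phi\Lm(\bar z)\|^2<\epsilon$.
\end{definition}

\begin{definition}
An algorithm draws i.i.d.\ tasks and learns about them only through \emph{calls}. A call specifies a task, a point $z$ and a vector $v$. It returns the values and gradients of both losses at $z$, together with $\nabla_w^2\LS(z)v$ and $\nabla_\phi\nabla_w\LS(z)v$. A task is \emph{live} from its first call until the algorithm discards it permanently. The \emph{pool size} is the largest number of tasks that are live at once.
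\end{definition}

A live task may be called adaptively any number of times, and all answers may be remembered. The pool size does not limit the mini-batch size. ANIL and Algorithm~\ref{alg} have pool size one, because they can process each batch task by task.

\section{Complexity Analysis}

\subsection{Upper Bounds}

The first proposition gives the regularity of the task objectives and the size of the correction in split mode.

\begin{proposition}\label{pr:reg}
Under Assumption~\ref{as}, every task satisfies the following.
\begin{enumerate}
\item[1)] $\|\nabla F_i\|\le Ch$, and $\nabla F_i$ is $Ch^3$-Lipschitz. The same holds for $F_i^\infty$ with $\kappa$ in place of $h$.
\item[2)] $\|\nabla F_i(z)-\nabla F_i^\infty(z)\|\le C\kappa(1+\alpha LN)\,q^N\,(1+\|w-w_i^*(\phi)\|)$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{th:up}
On every instance, Algorithm~\ref{alg} returns an $\epsilon$-accurate point of \eqref{eq:obj} using $\mathcal O(\Delta h^4\epsilon^{-3/2})$ tasks and
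\begin{enumerate}
\item[(a)] $\mathcal O(N\Delta h^4\epsilon^{-3/2})$ calls in unrolled mode, for every $N$ and every $R\le\infty$;
\item[(b)] $\mathcal O(\Delta\kappa^{9/2}\epsilon^{-3/2}\log(\kappa D))$ calls in split mode, provided $Dq^N\le N^{-3}$.
\end{enumerate}
\end{theorem}

Part (b) concerns the $N$-step objective itself. Near its threshold, the bound of Proposition~\ref{pr:reg} on $\nabla F_i-\nabla F_i^\infty$, at distance $D$ from the start, is far above $\sqrt\epsilon$. This is why the algorithm keeps the correction $Y_{i,2}$.

\subsection{Lower Bounds}

\begin{theorem}\label{th:low}
There are constants $h_0,c>0$, depending only on $L,M,\rho,\tau$, with the following property. Let $h\ge h_0$ and $\sqrt\epsilon\le c/(\Delta h^2)$. Suppose a randomized algorithm with pool size at most $ch^2/\epsilon$ returns an $\epsilon$-accurate point on every instance within $Q<\infty$ calls. Then
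\begin{enumerate}
\item[(a)] $Q\ge c\,N\Delta h^4\epsilon^{-3/2}$ if $Dq^N\ge N^4$, and in particular if $R=\infty$;
\item[(b)] $Q\ge c\,\Delta\kappa^{9/2}\epsilon^{-3/2}\log D$ if $\alpha\mu N\ge\frac14\log D$, and in particular if $Dq^N\le N^{-3}$.
\end{enumerate}
In both cases the algorithm uses at least $c\Delta h^4\epsilon^{-3/2}$ tasks in the worst case. In both cases $Q\ge c\Delta h^4\epsilon^{-3/2}$ also holds with no restriction on the pool size. All of this remains true if a call returns every derivative of both losses at the queried point.
\end{theorem}

The bound is a product of three costs. The algorithm must discover about $\Delta h^2/\sqrt\epsilon$ hidden directions in sequence. Each direction requires about $h^2/\epsilon$ tasks. Finally, a task reveals nothing new about these directions until it has been called $n$ times.

In case (a), one inner coordinate acts as a clock. At each of the first $n\approx N/2$ ticks, gradient descent picks up a new random vector, and the informative part of the loss is visible only when all these vectors are present. An algorithm can jump to any tick, but it must visit them all. The ticks approach each other at the rate $q$, so the clock must start at a distance of about $q^{-N}$ from its limit. A distance of order $D$ is available: $R$ at the start, and a further $\Delta/\sqrt\epsilon$ that the outer objective can force the algorithm to travel. This explains the threshold $Dq^N\approx1$. In case (b) we replace the clock by a chain of length $n\asymp\sqrt\kappa\log D$.

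\subsection{Complexity Comparison of Different Regimes}

\begin{table}[h]
\centering
\caption{Complexity with a strongly-convex inner loop, omitting the factor $\Delta$. The lower bounds are under the conditions of Theorem~\ref{th:low}.}
\medskip
\begin{tabular}{llcc}\toprule
Result & Regime & Tasks & Calls\\\midrule
\cite[Theorem 1]{anil} & $\alpha=\mu/L^2$ & $\mathcal O(\kappa^5\epsilon^{-2})$ & $\mathcal O(N\kappa^5\epsilon^{-2})$\\
This paper & $R=\infty$, or $Dq^N\ge N^4$ & $\Theta(h^4\epsilon^{-3/2})$ & $\Theta(Nh^4\epsilon^{-3/2})$\\
This paper & $Dq^N\le N^{-3}$ & $\Theta(\kappa^4\epsilon^{-3/2})$ & $\Theta(\kappa^{9/2}\epsilon^{-3/2}\log D)$\\\bottomrule
\end{tabular}
\end{table}

Since $h\le\kappa$, the gain over \cite{anil} is at least $\kappa\epsilon^{-1/2}$ for every $N$. The two regimes are separated by a window whose relative width tends to zero with $\epsilon$.

\begin{corollary}\label{cor}
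Fix $\alpha,\mu,\Delta$, a finite $R$, and $\delta\in(0,1)$. Let $N_\star=\log D/\log(1/q)$. For all small enough $\epsilon$ and all $N$ with $h\ge h_0$, the optimal number of calls among the algorithms of Theorem~\ref{th:low} is
\[
\begin{cases}
\Theta(N\Delta h^4\epsilon^{-3/2}) & \text{if } N\le(1-\delta)N_\star,\\
\Theta(\Delta\kappa^{9/2}\epsilon^{-3/2}\log D) & \text{if } N\ge(1+\delta)N_\star .
\end{cases}
\]
\end{corollary}
\begin{proof}
As $\epsilon\to0$, both $D$ and $N_\star$ tend to infinity. In the first range, $Dq^N\ge D^\delta\ge N_\star^4\ge N^4$ eventually. In the second, $Dq^N\le q^{\delta N/(1+\delta)}\le N^{-3}$ eventually, and $D\ge\kappa$. Apply Theorems~\ref{th:up} and~\ref{th:low}.
\end{proof}

Because $N_\star\asymp\kappa\log D/(\alpha L)$, the drop at $N_\star$ is of order $\sqrt\kappa/(\alpha L)$. For $\alpha=\mu/L^2$, the power of $\kappa$ falls from $6$ to $9/2$. For large $\kappa$, the hardest inner loops are therefore those that stop shortly before they converge.

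\section{Conclusion}

We have found the optimal task and oracle complexity of the ANIL objective with a strongly-convex inner loop, and shown that the oracle complexity is not monotone in the number of inner steps. The lower bounds use instances of very high dimension. We have not proved their per-task factors $N$ and $\sqrt\kappa\log D$ for algorithms with an unlimited pool. We also leave open the exact complexity inside the window around $N_\star$, and we do not treat nonconvex inner losses.

\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Proof of Proposition~\ref{pr:reg}}

Drop the task index. Let $J_m=\partial w_m/\partial z$. Let $A_m$ and $B_m$ be the Jacobians of $\nabla_wL_{\mathcal S}$ in $w$ and in $\phi$ at $(w_m,\phi)$. Then
\begin{equation}\label{eq:jac}
J_0=[I,0],\qquad J_{m+1}=(I-\alpha A_m)J_m-\alpha[0,B_m].
\end{equation}
We have $\|I-\alpha A_m\|\le q$, $\|B_m\|\le L$ and $\alpha\sum_{m<N}q^m\le h/L$. Hence $\|J_m\|\le2h$ for $m\le N$, and $z\mapsto(w_m,\phi)$ is $3h$-Lipschitz. Marking quantities at a second point $z'$ by primes,
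\[
\|J_{m+1}-J'_{m+1}\|\le q\|J_m-J'_m\|+\alpha(2h\rho+\tau)\,3h\|z-z'\|.
\]
So $J_N$ is $3h^2(2h\rho+\tau)/L$-Lipschitz. Now $\nabla F=J_N^\top\nabla_wL_{\mathcal D}+(0,\nabla_\phi L_{\mathcal D})$, evaluated at $(w_N,\phi)$. Its norm is at most $3hM$, and its Lipschitz constant is at most $3Mh^2(2h\rho+\tau)/L+9Lh^2$.

For item 2, put $r=\|w-w^*(\phi)\|$, so that $\|w_m-w^*\|\le q^mr$. Let $A_*,B_*$ be the Jacobians at $(w^*,\phi)$. The Jacobian of $w^*$ is $J_*=[0,-A_*^{-1}B_*]$. It satisfies $\|J_*\|\le\kappa$ and $J_*=(I-\alpha A_*)J_*-\alpha[0,B_*]$. Subtracting this from \eqref{eq:jac} gives
\[
\|J_{m+1}-J_*\|\le q\|J_m-J_*\|+\alpha(\rho\kappa+\tau)q^mr .
\]
Therefore $\|J_N-J_*\|\le(1+\kappa)q^N+\alpha Nq^{N-1}(\rho\kappa+\tau)r$. Item 2 follows from $q\ge1/2$ and
\[
\|\nabla F-\nabla F^\infty\|\le M\|J_N-J_*\|+(1+\kappa)Lq^Nr .
\]
Letting $N\to\infty$ transfers item 1 to $F^\infty$. \qed

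\section{Proof of Theorem~\ref{th:up}}\label{ap:up}

\textbf{Step 1: Parameters.} In split mode, $D\ge2$ gives $1-\alpha\mu N\le q^N\le1/2$. Hence $h\ge\kappa/2$ and $N\ge\kappa/2$. By Proposition~\ref{pr:reg}, in either mode there are $G=C_0h$ and $\ell=C_0h^3$, with a constant $C_0\ge1$, such that $\|Y_{i,1}\|\le G$ and $Y_{i,1},Y_{i,2},\nabla\Lm$ are $\ell$-Lipschitz.

Since $w_i^*$ is $\kappa$-Lipschitz, $\|w-w_i^*(\phi)\|\le R+(1+\kappa)\|z-z^0\|$. After enlarging $C_0$, in split mode we get
\begin{equation}\label{eq:Y2}
\|Y_{i,2}(z)\|^2\le G_2^2\Big(1+\frac{\|z-z^0\|^2}{D^2}\Big),\qquad G_2=C_0\kappa^2Nq^ND .
\end{equation}
Choose
\[
\beta=\frac1{8\ell},\qquad K=\Big\lceil\frac{64\ell\Delta}{\epsilon}\Big\rceil,\qquad b_1=\Big\lceil\frac{40G}{\sqrt\epsilon}\Big\rceil,\qquad b_2=\Big\lceil\frac{40G_2}{\sqrt\epsilon}\Big\rceil .
\]
Component 2 is active only in split mode, and only if $b_2>1$. In split mode, each $\nabla F_i^\infty$ is computed to within $\sqrt\epsilon/(80(b_1+b_2))$. These errors change $v^k$ by at most $\sqrt\epsilon/40$ in total. All $Y_{i,j}$ are bounded by $Ch$, so always
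\begin{equation}\label{eq:crude}
\|v^k\|\le ChK,\qquad\|z^k-z^0\|\le ChK^2 .
\end{equation}

\textbf{Step 2: Estimation error.} Let $V=\sum_{k<K}\E\|v^k\|^2<\infty$. Let $e_j^k$ be the error of $v_j^k$ as an estimate of $\E_iY_{i,j}(z^k)$, when $v_j^k$ is formed from exact values at the actual iterates. Between restarts, $e_j^k$ is a martingale. Its increment at step $k$ has second moment at most $\ell^2\beta^2\E\|v^{k-1}\|^2/b_j$, and affects at most $b_j$ iterations. Thus
\[
\sum_{k<K}\E\|e_j^k\|^2\le\frac K{b_j^2}\max_{k<K}\E\|Y_{i,j}(z^k)\|^2+\frac V{64},
\]
where $i$ is a fresh task. By Jensen's inequality, this also holds for an inactive second component, with $v_2^k=0$ and $b_2=1$.

By the Cauchy--Schwarz inequality, $\E\|z^k-z^0\|^2\le K\beta^2V$. Also $K\beta\le16\Delta/\epsilon\le16D/\sqrt\epsilon$. By \eqref{eq:Y2}, the first term on the right for $j=2$ is at most
\[
\frac{K\epsilon}{1600}+\frac{\epsilon(K\beta)^2V}{1600D^2}\le\frac{K\epsilon}{1600}+0.16V .
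\]
For $j=1$ it is at most $K\epsilon/1600$. Adding the evaluation error,
\[
\sum_{k<K}\E\|v^k-\nabla\Lm(z^k)\|^2\le3\Big(\frac{3K\epsilon}{1600}+0.16V+\frac V{32}\Big)\le\frac{K\epsilon}{100}+0.6V .
\]

\textbf{Step 3: Descent.} Smoothness gives
\[
\Lm(z^{k+1})\le\Lm(z^k)-\frac\beta2\Big(\|\nabla\Lm(z^k)\|^2+\frac78\|v^k\|^2-\|v^k-\nabla\Lm(z^k)\|^2\Big).
\]
Summing and using Step 2, we obtain $\E\|\nabla\Lm(\bar z)\|^2\le2\Delta/(\beta K)+\epsilon/100<\epsilon$.

\textbf{Step 4: Cost.} An active component uses at most $3b_jK+b_j^2$ evaluations of $Y_{i,j}$. For $j=1$ this is $\mathcal O(\Delta h^4\epsilon^{-3/2})$. Back-propagation through \eqref{eq:jac} computes $\nabla F_i$ with $\mathcal O(N)$ calls. This proves (a).

In split mode, $NG_2\le C_0\kappa^2/N\le2C_0\kappa$. If component 2 is active, then $Nb_2\le C\kappa/\sqrt\epsilon$. So all back-propagations together cost $\mathcal O(Nb_2K)=\mathcal O(\Delta\kappa^4\epsilon^{-3/2})$ calls.

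It remains to bound the cost of
\[
\nabla_\phi F_i^\infty=\nabla_\phi\LD-\nabla_\phi\nabla_w\LS\,[\nabla_w^2\LS]^{-1}\nabla_w\LD\qquad\text{at }(w_i^*(\phi),\phi).
\]
On an $L$-smooth, $\mu$-strongly convex function, accelerated gradient descent reduces the distance to the minimizer by a factor $a\ge2$ in $\mathcal O(\sqrt\kappa\log(\kappa a))$ gradient evaluations \cite[Section 2.2]{nesterov}. Apply it to $\LS(\cdot,\phi)$, and then to the quadratic that defines the linear system at the resulting point. The displayed expression is $C\kappa^2$-Lipschitz in the point $w$ of evaluation, and $L$-Lipschitz in the solution of the system. By \eqref{eq:crude} and $K\le C\kappa^3D^2$, all initial distances and inverse tolerances are polynomial in $\kappa D$. Each evaluation therefore costs $\mathcal O(\sqrt\kappa\log(\kappa D))$ calls. This proves (b). \qed

\section{Proof of Theorem~\ref{th:low}}

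\subsection{Conventions}

Dividing the inner loss by $L$ and multiplying $\alpha$ by $L$ leaves the inner iterates unchanged. We therefore work with $\alpha\le1$, $\mu=1/\kappa$ and $h=\min\{\alpha N,\kappa\}$, and construct $1$-smooth inner losses.

In this appendix $C$ denotes absolute constants. Third derivatives of the inner losses, and first and second derivatives of the outer losses, will be at most $C\eta$. We fix $\eta>0$ small enough for Assumption~\ref{as} and for the estimates below. Then we take $h_0$ large, and finally $c$ small. Note that $N,\kappa\ge h_0$ and $D\ge h^2/c$.

If $R=\infty$, we replace it by $N^4q^{-N}$, which only shrinks the class of instances. The last clause of (b) follows from $\log(1/q)\le2\alpha\mu$.

Call a function \emph{tame} if it and its derivatives up to order three are bounded by an absolute constant. Fix the following $C^\infty$ functions on $\R$:
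\begin{itemize}
\item $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$. Put $\cl(t)=t\chi(t)$.
\item $\vartheta$ equals $\pi/2$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$.
\item $\Gamma$ is nondecreasing, equals $0$ on $(-\infty,1/8]$ and $1$ on $[1,\infty)$, and has $\Gamma'\ge1$ on $[1/4,1/2]$.
\item $H$ vanishes on $(-\infty,1]$, with $0\le H''\le1$ everywhere and $H''=1$ on $[2,\infty)$. Thus $H'(t)\ge\max\{0,t-2\}$.
\end{itemize}
For $v\in\R^d$ put $\sigma(v)=v/\sqrt{1+\|v\|^2}$, which is tame. Let $\mathbb H=\{\pm d^{-1/2}\}^d$. The dimension $d$ is chosen last, and no other parameter depends on it.

\subsection{Auxiliary Lemma}

For $u,\xi\in\mathbb H^T$ and $x=(x_1,\dots,x_T)\in(\R^d)^T$, define
\begin{gather*}
p_t(x)=\ip{u_t}{\sigma(x_t)},\qquad \Theta_t=\sin^2\vartheta(p_t)\prod_{t'<t}\cos^2\vartheta(p_{t'}),\\
f_\xi(x)=-\chi\Big(\frac{\|x\|^2}{4T}\Big)\sum_{t=1}^T\Theta_t\ip{\xi_t}{\sigma(x_t)},\qquad
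U(x)=\sum_{t=1}^T\big[C_1(1-\Gamma(p_t))+C_2H'(\|x_t\|)\big].
\end{gather*}
The function $f_\xi$ is linear in $\xi$ and vanishes for $\|x\|^2\ge8T$.

\begin{lemma}\label{le:chain}
For suitable absolute constants $C_1,C_2\ge1$:
\begin{enumerate}
\item[1)] $f_\xi$ and $\prod_t\cos^2\vartheta(p_t)$ are tame. Also $U\ge0$, $U(0)=C_1T$, $\|\nabla U\|\le C\sqrt T$ and $\|\nabla^2U\|\le C$.
\item[2)] If $p_T(x)<1/4$, then $\|\nabla(U+f_u)(x)\|\ge1/12$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) For complex $a_t$ we have $|\sin a_t|^2+|\cos a_t|^2=\cosh(2\operatorname{Im}a_t)\ge1$. Induction on $T$ gives
\[
\sum_t|\sin a_t|^2\prod_{t'<t}|\cos a_{t'}|^2+\prod_t|\cos a_t|^2\le\prod_t\cosh(2\operatorname{Im}a_t)\le e^{2\|\operatorname{Im}a\|^2}.
\]
Consider the entire functions $\sum_tb_t\sin^2a_t\prod_{t'<t}\cos^2a_{t'}$ and $\prod_t\cos^2a_t$. They are bounded by $2e^2$ on the complex Euclidean unit ball around any real $(a,b)$ with $\|b\|_\infty\le1$. Cauchy's estimates along lines, followed by polarization, bound their first three derivatives at $(a,b)$ by absolute constants.

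The map $x\mapsto(\vartheta(p_t),\ip{\xi_t}{\sigma(x_t)})_{t\le T}$ acts block by block. So its derivatives of orders one to three are bounded independently of $T$ and $d$. The cutoff is tame, and the chain and product rules give tameness. The claims on $U$ follow from its separable form.

2) Choose $C_1$ to exceed by $1$ the bound, obtained above, on the partial derivatives of $p\mapsto\sum_t\Theta_tp_t$ on $[-1,1]^T$. If some $\|x_t\|\ge2$, the gradient in that block has norm at least $C_2-C(1+C_1)$. This is at least $1$ for large $C_2$.

Otherwise the cutoff equals $1$ near $x$, and there
\[
U+f_u=E(p)+C_2\sum_tH'(\|x_t\|),\qquad E(p)=\sum_t\big[C_1(1-\Gamma(p_t))-\Theta_tp_t\big].
\]
We claim that some $t$ has $p_t\le1/2$ and $\partial_tE\le-1$. If some $p_t\in[1/4,1/2]$, this holds by the choice of $C_1$. If not, all $\Theta_t$ are locally constant, and the first $t$ with $p_t<1/4$ has $\Theta_t=1$. This proves the claim.

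Fix this $t$. It suffices to find a unit vector $e$ in block $t$ along which $p_t$ has derivative at least $1/12$ and $H'(\|x_t\|)$ has derivative at most $0$. Note that
\[
\nabla p_t=\frac{u_t-p_t\sigma(x_t)}{\sqrt{1+\|x_t\|^2}}.
\]
If $\|x_t\|\le1$ or $p_t\le0$, take $e=u_t$. Then $\ip e{\nabla p_t}\ge(1+\|x_t\|^2)^{-3/2}\ge5^{-3/2}>1/12$. In the remaining case, the cosine of the angle between $u_t$ and $x_t$ lies in $(0,1/\sqrt2]$. Take $e$ along the component of $u_t$ orthogonal to $x_t$. Then $\ip e{\nabla p_t}\ge1/\sqrt{10}$.
\end{proof}

\subsection{The Core Task}

We first build a task that is hard when its inner variable starts at zero. Each of the two cases will specify an integer $n$ and numbers $\nu\asymp1/h$ and $\theta\in[1/3,1]$. Given these, put
\[
\lambda=\frac1{8\nu^2},\quad A=\frac{96\sqrt\epsilon}{\lambda},\quad\gamma=\frac A{\theta\nu\eta^2},\quad T=\Big\lfloor\frac\Delta{4C_1A}\Big\rfloor,\quad P=\Big\lfloor\frac1{2^{11}\gamma^2}\Big\rfloor,\quad\Psi=\frac D{64}.
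\]
Then $\lambda\ge1$ and $\gamma<1$. Up to constants depending on $\eta$,
\begin{equation}\label{eq:TP}
T\asymp\Delta h^2/\sqrt\epsilon,\qquad P\asymp h^2/\epsilon .
\end{equation}

The vector $u\in\mathbb H^T$ is common to all tasks. A task draws $\xi\in\mathbb H^T$ with independent coordinates and $\E\xi=\gamma u$. It also draws independent uniform \emph{keys} $k_1,\dots,k_n\in\mathbb H$. Its inner variable is $\omega=(s,y,a,r)\in\R\times(\R^d)^n\times(\R^d)^T\times\R$. The shared variables are $x\in(\R^d)^T$ and $\psi\in\R$. The inner and outer losses are
\begin{align}
g&=\Lambda(s,y,\psi)+\frac\nu2(\|a\|^2+r^2)-\frac18\ip ax+\Pi(s,y,a,r),\nonumber\\
f^{\rm out}&=\eta\,\chi(\psi-\Psi)\,\chi\Big(\frac{\|x\|^2}{8T}\Big)\cl(r)+A\,U(\lambda x)+16\sqrt\epsilon\sqrt{1+(\psi-\Psi)^2}.\label{eq:out}
\end{align}
The functions $\Lambda$ and $\Pi$ are given below, and only $\Pi$ involves $\xi$. By Lemma~\ref{le:chain}, $AU(\lambda x)$ has gradient at most $C(\sqrt\epsilon\Delta h^2)^{1/2}$ and Hessian at most $C\sqrt\epsilon h^2$. So the first two derivatives of $f^{\rm out}$ are at most $C\eta$.

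\begin{lemma}\label{le:core}
With the choices below, $n=\lfloor N/2\rfloor$ in case (a) and $n\asymp\sqrt\kappa\log D$ in case (b). Moreover:
\begin{enumerate}
\item[1)] $\|\nabla^2g\|\le1$, $\|\nabla^3g\|\le C\eta$, $\nabla_\omega^2g\succeq\max\{\mu,\nu/4\}I$, and $\|\nabla_\omega g(0,x,\psi)\|\le\nu|\psi|+\|x\|/8$.
\item[2)] At the initialization $\omega=0$, the $(x,\psi)$-gradient of the task's $N$-step meta loss is everywhere within $\sqrt\epsilon$ of the gradient of
\[
\bar F_\xi(x,\psi)=\frac A\gamma\chi(\psi-\Psi)f_\xi(\lambda x)+AU(\lambda x)+16\sqrt\epsilon\sqrt{1+(\psi-\Psi)^2}.
\]
\end{enumerate}
\end{lemma}

Both cases use the coupling $\Omega_b(t,f)=-\cl(t)f+\frac b2f^2$, with $b\in[0,1]$. At $t=bf$ with $|f|\le1$, it satisfies
\begin{equation}\label{eq:Om}
\partial_t\Omega_b=-f,\qquad\partial_f\Omega_b=0 .
\end{equation}
This lets $r$ record a function of $a$ without disturbing the motion of $a$.

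\begin{proof}[Proof in case (a)]
Put $\mu_1=\mu+1/(\alpha N)\in[1/h,2/h]$ and $\nu=2\mu_1$. Put $q_1=1-\alpha\mu_1=q-1/N$, $q_2=1-\alpha\nu$ and $n=\lfloor N/2\rfloor$. For $0\le m\le N$ define
\[
W_m=\frac{\Psi q_1^m}{8N},\qquad\chi_m(s)=\chi\Big(\frac{s-\Psi(1-q_1^m)}{W_m}\Big).
\]
\emph{Window $m$} is the interval $|s-\Psi(1-q_1^m)|\le2W_m$. The centers of windows $m$ and $m+1$ are $\Psi\alpha\mu_1q_1^m\ge8W_m$ apart, so the windows are disjoint. For large $h_0$ we have $q_1^N=q^N(1-1/(qN))^N\ge q^N/4$. The hypothesis $Dq^N\ge N^4$ then gives $W_m\ge N^3/2048\ge N$.

For $m>n$ put $\theta_m=1-q_2^{m-n-1}$, and let $\theta=\theta_N$. Since $\alpha\nu\ge2/N$, we have $\theta\ge1/3$, and $1-q_2^m\ge1/2$ for $m>n$. Define
\begin{align*}
\Lambda&=\frac{\mu_1}2(s^2+\|y\|^2)-\mu_1\psi s-\frac\eta{\alpha N}\sum_{m=1}^nW_m^2\,\chi_m(s)\cl\Big(\frac{\ip{k_m}{y_m}}{W_m}\Big),\\
\Pi&=\nu^3\,\Xi(y)\sum_{m=n+1}^{N-1}\chi_m(s)\,\Omega_{\theta_m}\Big(\frac r\nu,\ \eta f_\xi\Big(\frac a{\nu(1-q_2^m)}\Big)\Big),
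\qquad\Xi(y)=\prod_{j=1}^n\cos^2\vartheta\big(\ip{k_j}{\sigma(y_j/N)}\big).
\end{align*}

1) Near any point, at most one window contributes. The last term of $\Lambda$ has second and third derivatives at most $C\eta/(\alpha N)$. On window $m$, Lemma~\ref{le:chain} shows that $\Pi$ is $\eta\nu^3$ times a tame function of $(s/W_m,y/N,a/\nu,r/\nu)$. Hence $\|\nabla^3\Pi\|\le C\eta$. Also, the Hessian form of $\Pi$ in a direction $(\dot s,\dot y,\dot a,\dot r)$ has absolute value at most
\[
C\eta\nu^3N^{-2}(\dot s^2+\|\dot y\|^2)+C\eta\nu(\|\dot a\|^2+\dot r^2).
\]
For small $\eta$ this gives $\nabla^2_\omega g\succeq(\mu+\frac1{2\alpha N})I$ and $\|\nabla^2g\|\le1/8+C\nu\le1$. Near $\omega=0$ we are in window $0$, where only the quadratic terms are present. This gives the gradient bound.

2) If $|\psi-\Psi|>2$, the first terms of $f^{\rm out}$ and $\bar F_\xi$ both vanish. So let $|\psi-\Psi|\le2$, and write $\tilde f=\eta f_\xi(\lambda x)$. We claim that the $m$-th inner iterate from $\omega=0$ is
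\begin{gather*}
s(m)=\psi(1-q_1^m),\qquad a(m)=\frac{(1-q_2^m)x}{8\nu},\\
y_j(m)=\begin{cases}0&m\le j,\\ \eta W_{m-1}k_j/N&m>j,\end{cases}\qquad
r(m)=\begin{cases}0&m\le n,\\ \nu\theta_m\tilde f&m>n.\end{cases}
\end{gather*}
Assume this at step $m<N$. Then $s(m)$ is within $2$ of the center of window $m$. So $\chi_m=1$ near $s(m)$, and $s$ follows its linear recursion.

If $m\le n$, then $\Pi$ vanishes nearby. For $1\le m\le n$, the last term of $\Lambda$ moves $y_m$ from $0$ to $\eta W_mk_m/N$. The earlier blocks are multiplied by $q_1$, as claimed.

If $m>n$, each $y_j$ is a positive multiple of $k_j$ of norm at least $\eta N^2/2048\ge N$. Thus $\ip{k_j}{\sigma(y_j/N)}\ge1/\sqrt2$, and $\Xi=1$ nearby. The argument of $f_\xi$ equals $\lambda x$. By \eqref{eq:Om}, the only nonzero partial derivative of $\Pi$ is $\partial_r\Pi=-\nu^2\tilde f$. Therefore
\[
r(m+1)=q_2\nu\theta_m\tilde f+\alpha\nu^2\tilde f=\nu\theta_{m+1}\tilde f,
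\]
which completes the induction.

Now insert $r(N)=\nu\theta\tilde f$ in \eqref{eq:out}. The cutoff in $x$ equals $1$ on the support of $f_\xi(\lambda\,\cdot)$, and $\theta\nu\eta^2=A/\gamma$. So the meta loss equals $\bar F_\xi$ exactly.
\end{proof}

\begin{proof}[Proof in case (b)]
Here $\alpha N\ge\frac\kappa4\log D\ge\kappa$. So $h=\kappa$ and $D\ge\kappa^2/c$. Put
\[
\nu=80\mu,\quad\theta=1,\quad\varsigma=\sqrt{\nu/\eta}\le1,\quad n=\Big\lfloor\frac{\log D}{8\varsigma}\Big\rfloor,\quad\delta_0=\min\Big\{\nu,\frac1{\log(1+D^2)}\Big\}.
\]
With $v=(s,y)$, $e_0=s$ and $e_j=\ip{k_j}{y_j}$, define
\begin{align*}
\Lambda&=\frac\nu2\|v\|^2-\nu\psi s+\eta\,\chi\big(\delta_0\log(1+\|v\|^2)\big)\sum_{j=1}^nH(e_{j-1}-e_j),\\
\Pi&=\nu^3\,\Xi(y)\,\Omega_1\big(r/\nu,\ \eta f_\xi(a/\nu)\big),\qquad\Xi(y)=\cos^2\vartheta\big(\ip{k_n}{\sigma(y_n)}\big).
\end{align*}

1) The sum in $\Lambda$ is convex. Its derivatives of orders $0,1,2,3$ are at most $C\|v\|^2$, $C\|v\|$, $C$ and $C$, respectively. For $1\le l\le3$, the $l$-th derivative of the cutoff is at most $C\delta_0(1+\|v\|)^{-l}$. So the last term of $\Lambda$ has Hessian between $-C\eta\nu I$ and $C\eta I$, and third derivative at most $C\eta$. By tameness, $\|\nabla^2\Pi\|\le C\eta\nu$ and $\|\nabla^3\Pi\|\le C\eta$. Both terms vanish near $\omega=0$. This proves item 1, with strong convexity $\nu/2=40\mu$.

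2) Let $|\psi-\Psi|\le2$. Without the cutoff, $\Lambda$ is $\nu$-strongly convex in $v$, and its minimizer has norm at most $\psi<D$. The cutoff equals $1$ on $\|v\|\le D$, so this point also minimizes $\Lambda$. At this point $y_j=e_jk_j$.

Put $S_j=\sum_{l\ge j}e_l$. Summing the optimality conditions gives $S_0=\psi$ and $\varsigma^2S_j=H'(e_{j-1}-e_j)$ for $j\ge1$. Hence $S_j\ge0$ and $e_{j-1}\le e_j+2+\varsigma^2S_j$. The quantities $V_j=\max\{e_j,0\}+\varsigma S_j$ then satisfy
\[
V_{j-1}\le(1+\varsigma)\big(\max\{e_j,0\}+2+\varsigma^2S_j\big)+\varsigma S_j\le(1+2\varsigma)V_j+4 .
\]
Suppose $e_n\le1$. Then $V_n\le2$, and
\[
\varsigma\psi\le V_0\le e^{2\varsigma n}(2+2/\varsigma)\le4D^{1/4}/\varsigma .
\]
This gives $\psi\le\kappa D^{1/4}\le D^{3/4}$, contradicting $\psi\ge D/64-2$. So $e_n>1$, and $\Xi=1$ near the minimizer of $\Lambda$.

By \eqref{eq:Om}, this minimizer together with $a=x/(8\nu)$ and $r=\nu\eta f_\xi(\lambda x)$ is a stationary point of $g$ in $\omega$. It is therefore the minimizer $\omega^*$. It follows that $F^\infty=\bar F_\xi$ for all $(x,\psi)$.

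Outside the closed set $\{|\psi-\Psi|\le2,\ \|x\|^2\le16T\}$, the outer loss does not depend on $\omega$, so $F=F^\infty$. Inside it, item 1 and $T\le C\kappa^2D$ give $\|\omega^*\|\le C(D+\kappa\sqrt T)\le CD^2$. Proposition~\ref{pr:reg}, applied with strong convexity $40\mu$, bounds the difference of the gradients by
\[
C\kappa(1+\alpha N)e^{-40\alpha\mu N}D^2\le C\kappa^2e^{-20\alpha\mu N}D^2\le C\kappa^2D^{-3}\le D^{-1}\le\sqrt\epsilon .\qedhere
\]
\end{proof}

Since $\E f_\xi=\gamma f_u$, we obtain
\begin{equation}\label{eq:large}
p_T(\lambda x)<1/4\quad\Longrightarrow\quad\|\nabla\E\bar F_\xi(x,\psi)\|\ge8\sqrt\epsilon .
\end{equation}
Indeed, if $|\psi-\Psi|\le1$, the $x$-gradient has norm at least $A\lambda/12=8\sqrt\epsilon$ by Lemma~\ref{le:chain}. Otherwise the $\psi$-derivative has absolute value at least $16\sqrt{\epsilon/2}-CA\ge8\sqrt\epsilon$.

\subsection{Allowing Arbitrary Initializations}

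The algorithm also chooses $w$, so the instance must be hard at every $w$. We place each task in a random block of $w$, which handles all $w$ in a large ball. Outside that ball, we switch on a one-dimensional function whose minimizer cannot be found with $Q$ calls.

For $1\le l\le Q+2$ put $\varrho_l=(16(Q+1)/\eta)^{Q+2-l}$, and let $\upsilon_l$ be independent and uniform on $[-\eta,\eta]$. Let $c_l=\sum_{l'\le l}\varrho_{l'}\upsilon_{l'}$ and $I_l=[c_{l-1}-2\varrho_l,\,c_{l-1}+2\varrho_l]$. Define
\[
Z(\zeta)=\zeta-\sum_{l=1}^{Q+2}\varrho_l\upsilon_l\,\chi\Big(\frac{\zeta-c_{l-1}}{\varrho_l}\Big).
\]
Term $l$ is supported in $I_l$ and is constant on $I_{l+1}\subset I_l$. So at most one term varies near any point. It follows that $Z'\in[1/2,3/2]$, $|Z''|\le1$ and $|Z(\zeta)-\zeta|\le\varrho_1$. At the endpoints of $I_{Q+2}$ we have $Z=\pm2$. Hence $|Z|\ge2$ outside $I_{Q+2}$.

The full instance has $w=(\omega^1,\dots,\omega^J)$ and $\phi=(x,\psi,\zeta)$. A task consists of a core task and an independent uniform index $j\in\{1,\dots,J\}$. Write $w^{-j}$ for the blocks other than $\omega^j$, and put $\hat\chi=\chi(\|w^{-j}\|^2/\varrho_1^2)$. The losses are
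\begin{align*}
\LS&=g(\omega^j,x,\psi)+\frac\mu2\|w^{-j}\|^2,\\
\LD&=f^{\rm out}(\omega^j,x,\psi)+40\sqrt\epsilon\Big[\hat\chi\sqrt{1+\zeta^2}+(1-\hat\chi)\sqrt{1+Z(\zeta)^2}\Big].
\end{align*}
The starting point is $w=0$, $x=0$, $\psi=R/64$, $\zeta=0$.

\begin{lemma}\label{le:full}
For $J$ large enough, independently of $d$, and for all $u$ and $\upsilon$, this is an instance with parameters $\Delta$ and $R$. If $p_T(\lambda x)<1/4$ and $\zeta\notin I_{Q+2}$, then $\|\nabla_\phi\Lm(w,\phi)\|\ge6\sqrt\epsilon$ for every $w$.
\end{lemma}

\begin{proof}
The two square roots differ by at most $\varrho_1$, and the $l$-th derivative of $\hat\chi$ is at most $C\varrho_1^{-l}$ for $l=1,2$. So the first two derivatives of the bracket are at most $C$. Together with Lemma~\ref{le:core}, this gives Assumption~\ref{as}.

By item 1 of Lemma~\ref{le:core}, the initial distance to each task optimum is at most $4\cdot R/64\le R$. The three terms of \eqref{eq:out} contribute at most $4\eta$, $AC_1T\le\Delta/4$ and $16\sqrt\epsilon(\Psi-R/64)=\Delta/4$ to the initial gap. The bracket starts at its minimum value $1$. So the gap is at most $\Delta$.

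Suppose first that $\|w\|\le2\varrho_1q^{-N}$. By Proposition~\ref{pr:reg}, replacing $\omega^j$ by $0$ changes the mean $(x,\psi)$-gradient by at most $Ch^3\E_j\|\omega^j\|\le Ch^3\|w\|/\sqrt J$. This is at most $\sqrt\epsilon$ for large $J$. Lemma~\ref{le:core} and \eqref{eq:large} give the claim.

Now suppose that $\|w\|>2\varrho_1q^{-N}$. For all but at most one $j$, we have $\|w^{-j}\|^2\ge\|w\|^2/2$. The inner loop multiplies $w^{-j}$ by $q^N$, so $\hat\chi=0$ after adaptation for these $j$. For $J\ge10$,
\[
|\partial_\zeta\Lm|\ge40\sqrt\epsilon\Big(\frac9{10}\cdot\frac12\cdot\frac2{\sqrt5}-\frac1{10}\Big)\ge6\sqrt\epsilon .\qedhere
\]
\end{proof}

\subsection{What an Algorithm Can Learn}

Draw $u$ uniformly from $\mathbb H^T$, independently of $\upsilon$. Say that a task is \emph{opened} at its $(n+1)$-st call.

\begin{lemma}\label{le:info}
Consider an algorithm that makes at most $Q$ calls. Suppose that either
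\begin{enumerate}
\item[(i)] its pool size is at most $P$ and it opens fewer than $TP$ tasks, or
\item[(ii)] $Q<TP$.
\end{enumerate}
If $d$ is large enough, then with probability at least $3/4$ its output satisfies $p_T(\lambda\bar x)<1/8$ and $\bar\zeta\notin I_{Q+2}$.
\end{lemma}

\begin{proof}
We stop the algorithm before it would exceed one of its budgets, so that the budgets hold whatever answers it receives. We compare the real run with simulated runs that use the same randomness but modified losses. Suppose that at every call of a simulated run, the modified and true losses agree near the queried point. Then the two runs coincide, by induction on the calls.

\textbf{Step 1: The coordinate $\zeta$.} Answer call $l$ using only the first $l$ terms of $Z$, and regard the output as query $Q+1$. Then query $l$ is independent of $\upsilon_l$, given the other randomness. It lies in $I_{l+1}$ with probability at most $4\varrho_{l+1}/(2\eta\varrho_l)=1/(8(Q+1))$. With probability at least $7/8$ this never happens. In that case the simulation is exact and $\bar\zeta\notin I_{Q+2}$.

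\textbf{Step 2: A second simulation.} Now condition on $\upsilon$ and on the block indices of the tasks. Under (i), the \emph{phase} of a call is $1+\lfloor o/P\rfloor$, where $o$ counts the tasks opened up to and including that call. Under (ii), let $o$ count calls instead. In both cases every phase is at most $T$. We modify the losses in two ways.
\begin{enumerate}
\item[(S1)] At the $l$-th call to a task, if $l\le n$, delete $\Pi$. In case (b), also delete the terms $H(e_{j-1}-e_j)$ with $j>l$.
\item[(S2)] In phase $t$, replace $p_{t'}$ by $0$ for all $t'\ge t$, both in $U$ and in $\Theta_1,\dots,\Theta_T$.
\end{enumerate}
After (S2), $\Theta_{t'}=0$ for $t'>t$. So the formulas used in phase $t$ involve $u$ only through $u_1,\dots,u_{t-1}$. They involve a task's $\xi$ only through $\xi_1,\dots,\xi_t$, and only if the task is opened.

\textbf{Step 3: The effect of (S1).} For $k$ uniform on $\mathbb H$, a fixed $v$ and $b>0$, Hoeffding's inequality gives $\Pr(\ip kv\ge b)\le\exp(-db^2/(2\|v\|^2))$. Consider the $l$-th call to a task in the simulated run, with $l\le n$.

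In case (a), fewer than $n$ windows of this task were visited before. So some key $k_m$ has not entered any answer, and it is uniform given the history. Unless $\ip{k_m}{\sigma(y_m/N)}\ge1/4$, the factor $\Xi$ vanishes near the query, and so does $\Pi$. The exception has probability at most $e^{-d/32}$.

In case (b), the keys $k_l,\dots,k_n$ are uniform given the history. The same argument with $k_n$ handles $\Pi$. The cutoff in $\Lambda$ is supported in a ball whose radius $\varrho_0$ does not depend on $d$. The deleted terms vanish near the query if $(s,y)$ is outside this ball, or if $|e_j|<1/2$ for all $j\ge l$. The exception has probability at most $2ne^{-d/(8\varrho_0^2)}$.

\textbf{Step 4: The effect of (S2).} Fix $t$. Up to the end of phase $t$, the simulation uses $u_t$ only through the blocks $\xi_t$ of opened tasks that are called in phase $t$. There are at most $2P$ such tasks. Under (i), at most $P$ are live when the phase begins and at most $P$ are opened during it. Under (ii), the phase has at most $P$ calls.

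These blocks are not used before phase $t$. We may therefore draw a list $\mathcal X$ of $2P$ conditionally independent copies of $\xi_t$ in advance, and assign them to tasks when they are first needed. Given $\mathcal X$, the queries of phases $1,\dots,t$ are independent of $u_t$. For $t=T$, so is the output.

Given $\mathcal X$, the coordinates of $u_t$ are independent. Let $\bar u=\E[u_t\mid\mathcal X]$. Let $\pi_+$ and $\pi_-$ be the laws of $2P$ independent signs with means $\gamma$ and $-\gamma$. Then
\[
\E\|\bar u\|^2=\sum\frac{(\pi_+-\pi_-)^2}{2(\pi_++\pi_-)}\le\sum(\sqrt{\pi_+}-\sqrt{\pi_-})^2=2-2(1-\gamma^2)^P\le2P\gamma^2\le2^{-10},
\]
where the sums run over sign patterns. The quantity $\|\bar u\|^2$ is an average of $d$ independent variables in $[0,1]$. So $\|\bar u\|\le1/16$ with probability tending to $1$ as $d\to\infty$.

Let $\|v\|\le1$, with $v$ independent of $u_t$ given $\mathcal X$. Hoeffding's inequality gives $\Pr(\ip{u_t-\bar u}v\ge1/16\mid\mathcal X)\le e^{-d/512}$. A call evaluates $U$ at one point and $f_\xi$ at no more than one point, and both points are determined by the query. Take a union bound over these points, the output, and $t\le T$. With probability tending to $1$, every call in phase $t$ has $p_{t'}<1/8$ at its points for all $t'\ge t$, and the output has $p_T(\lambda\bar x)<1/8$. On this event (S2) changes nothing near any query, because $\Gamma$ and $\vartheta$ are constant on $(-\infty,1/8]$.

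The numbers $Q,T,n,\varrho_0$ do not depend on $d$. For large $d$, the exceptional events of Steps 3 and 4 thus have total probability at most $1/8$. Together with Step 1, this proves the lemma.
\end{proof}

\subsection{Completion of the Proof}

By Lemmas~\ref{le:full} and~\ref{le:info}, an algorithm satisfying (i) or (ii) has $\E\|\nabla_\phi\Lm(\bar z)\|^2\ge\frac34\cdot36\epsilon$ on average over $(u,\upsilon)$. It therefore fails to be $\epsilon$-accurate on some fixed instance.

By \eqref{eq:TP}, for small $c$ a pool size of at most $ch^2/\epsilon$ is at most $P$. Condition (i) then holds if the algorithm uses fewer than $TP$ tasks, and also if $Q<nTP$. So a correct algorithm with this pool size needs $TP$ tasks and $nTP$ calls. By (ii), every correct algorithm needs $TP$ calls. Finally, $TP\asymp\Delta h^4\epsilon^{-3/2}$. In case (a) we have $n=\lfloor N/2\rfloor$, and in case (b) we have $h=\kappa$ and $n\asymp\sqrt\kappa\log D$. This gives all the stated bounds.

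The argument used only that an answer is determined by the losses near the queried point. It therefore covers an oracle that returns all derivatives. \qed

\end{document}
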